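# Noise Can Reverse the Saliency Order in Input-Driven Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the input-driven plasticity Hopfield model, an input assigns a saliency weight to each memory, and the most salient memory has the deepest energy well. Additive noise is expected to concentrate the stationary distribution in that well. We prove this for two memories and show that it fails in general, even for orthogonal memories. For every $K\in(1,2)$ we construct a network in which the dominant memory is $K$ times as salient as the runner-up, yet exponentially less probable under weak noise. A small group of neurons held at threshold relays a fluctuation through the network and erases the dominant memory at an arbitrarily small fraction of the cost suggested by the energy. The factor two is sharp for this erasure. Finally, we prove that a factor five guarantees correct selection, uniformly in the number of neurons, the number of memories and the activation function.

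## 1 Introduction

A Hopfield network retrieves a memory by descending an energy landscape [1]. In the input-driven plasticity (IDP) model of Betteti, Baggio, Bullo and Zampieri [2], the input reshapes this landscape through saliency weights, a notion that goes back to [3]. Several memories may remain stable under the same input, so the deterministic network can stay trapped in the wrong one. The remedy proposed in [2] is noise, which should move the state out of shallow wells and keep it in the deepest. This expectation is supported there by simulations, by a numerical stationary density for two neurons, and by analogy with Wong's diffusion machine [4]. Later work develops a deterministic theory of sequential retrieval [5, 6] and studies the effect of noise on switching times numerically [6].

Hopfield dynamics is a gradient flow in a non-Euclidean metric. Its stationary law has Gibbs form when the noise is matched to such a metric, either through a state-dependent amplitude [4] or through a covariance tied to the synaptic kernel [7]. Independent additive noise is in general neither. Weak noise still concentrates the stationary law on recurrent states [8], but their weights are governed by a nonequilibrium potential [9, 10]. It has been known since Landauer [11] that unmatched noise can change the relative occupation of wells.

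These facts do not decide the IDP case. All neurons receive noise of the same strength, the synapses are symmetric, and every memory is an eigenvector with entries of equal magnitude. We therefore ask: **by what margin must a memory dominate the input for noise to select it?** We show that strict dominance is not enough and that a universal constant factor is. The best such factor lies between two and five.

## 2 Results

### 2.1 Primer on the Stochastic IDP Model

Let $\xi^1,\dots,\xi^P\in\{-1,1\}^N$ be orthogonal memories. A constant input $u$ gives the saliency weights $\alpha_\mu=\xi^{\mu\top}u$, and every list of weights arises from some input. The stochastic IDP model is

$$
dX=\big(-X+W\Psi(X)\big)\,dt+\sigma\,d\mathsf B,\qquad W=\frac1N\sum_{\mu=1}^P\alpha_\mu\xi^\mu\xi^{\mu\top}, \tag{1}
$$

where $\mathsf B$ is a standard Brownian motion in $\mathbb R^N$ and $\Psi$ applies a function $\psi$ to each coordinate. As in [2], $\psi$ is odd and $C^2$, with $\psi'>0$, $\psi'(0)=1$, $\psi''<0$ on $(0,\infty)$, and $\psi(+\infty)=1$. An example is $\tanh$.

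If $\alpha_\mu>1$, the noiseless system has the equilibria $\pm x_\mu$, where $x_\mu=\gamma_\mu\xi^\mu$ and $\gamma_\mu=\alpha_\mu\psi(\gamma_\mu)>0$. Throughout, $\alpha_1>1$ is strictly the largest weight. Then $\pm x_1$ are exponentially stable [2], and they are the only global minimizers of the energy

$$
\mathrm E(x)=-\tfrac12\Psi(x)^\top W\Psi(x)+x^\top\Psi(x)-\sum_i\int_0^{x_i}\psi(z)\,dz .
$$

Let $\pi_\sigma$ be the stationary law of (1). We say that noise *selects the dominant memory* if $\pi_\sigma$ converges weakly to $\frac12(\delta_{x_1}+\delta_{-x_1})$ as $\sigma\to0$.

### 2.2 Selection and Reversal

Our answer has three parts.

1. **Two memories.** If $P=2$ and $|\alpha_2|<\alpha_1$, noise selects the dominant memory for every $N$ (Theorem 1).

2. **Reversal below a factor two.** For every $K\in(1,2)$ there are orthogonal memories and weights $\alpha_1=K\alpha_2>\alpha_2>\alpha_3\ge\dots\ge\alpha_P>0$ such that, for small balls $U_1,U_2$ around $x_1,x_2$ and all small $\sigma$,
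$$
\pi_\sigma(U_1)\le e^{-c\,\alpha_1^2N/\sigma^2}\,\pi_\sigma(U_2).
$$
The constant $c>0$ depends only on $K$ (Theorem 2).

3. **Selection from a factor five.** If $|\alpha_\mu|\le\alpha_1/5$ for all $\mu\ge2$, noise selects the dominant memory (Theorem 4).

The last condition is compatible with strong multistability. For $\psi=\tanh$, the stability threshold of [2] grows only like $\frac12\log\alpha_1$. For strong inputs, memories of saliency $\alpha_1/5$ are therefore still stable.

### 2.3 The Cost of Erasing a Memory

A fluctuation of action $S$ has probability roughly $e^{-NS/\sigma^2}$. Climbing from $x_1$ to the origin along a straight line requires the action

$$
\Delta=2\int_0^{\gamma_1}\big(\alpha_1\psi(z)-z\big)\,dz=\frac{2\alpha_1}{N}\,|\mathrm E(x_1)| , \tag{2}
$$

and $\Delta\sim\alpha_1^2$ for strong inputs. Whether this predicts the true cost of erasure depends on a sharp threshold for the ratio $K=\alpha_1/\max_{\mu\ge2}|\alpha_\mu|$.

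- If $K>2$, every path from $x_1$ to the origin costs at least $c_K\Delta$, with an explicit $c_K>0$ (Theorem 3).
- If $K<2$, there are networks in which the cost is an arbitrarily small fraction of $\Delta$ (Theorem 2).

The cheap path begins by bringing a small seed of neurons to threshold. There, tiny changes of potential produce large changes of output. Successive output patterns of the seed bring the other groups of neurons to threshold one at a time. Because the synapses are symmetric, these groups act back on the seed, but we arrange for their contributions to telescope.

Formal statements and complete proofs are in the Supporting Information.

## 3 Discussion

### Energy Depth and Stationary Mass

Theorem 1 confirms, in the weak-noise limit, the two-memory picture computed in [2]. Theorem 2 shows why it cannot be extrapolated. Adding weaker memories orthogonal to $\xi^1$ and $\xi^2$ changes neither the equilibria $x_1,x_2$, nor their energies, nor their stability. It can nevertheless reverse their probabilities, by opening a cheap route out of one well and not the other. Theorem 4 gives a margin that no set of weaker memories can overcome.

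### Future Work and Implications

Let $K^\star$ be the infimum of the ratios that guarantee selection in every network. We prove $2\le K^\star\le5$ and do not determine its value. Theorem 2 shows that $x_2$ is exponentially more probable than $x_1$, but not that it is the most probable state overall. The networks in that theorem are very large and specially designed, and the noise tends to zero at fixed size. Whether reversal occurs for typical random memories remains open.

---

# Supporting Information

## Notation

Vectors are functions on a finite set with the uniform probability measure. We write $\bar f$ for the mean, $\langle f,g\rangle=\overline{fg}$ and $\|f\|^2=\langle f,f\rangle$. Thus **all norms are normalized per neuron**. We set $\Pi f=\bar f\,\mathbf 1$ and $f_\perp=f-\Pi f$. Scalar functions and inequalities apply coordinatewise, and $U_r(x)$ is the open ball of radius $r$ around $x$. Since $\psi$ is odd, changing the signs of coordinates lets us assume $\xi^1=\mathbf 1$.

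## Quasipotential and Stationary Mass

The *action* of a controlled path

$$
\dot x=-x+W\psi(x)+v \tag{3}
$$

is $S=\frac12\int\|v\|^2dt$. The quasipotential $V(x,y)$ is the infimum of the action over paths from $x$ to $y$ of any finite duration. For an exponentially stable equilibrium $x^\star$ with basin $\mathcal B(x^\star)$, define the *barrier*

$$
R(x^\star)=\inf\{V(x^\star,y):y\notin\mathcal B(x^\star)\}.
$$

We record some elementary facts.

- $V$ satisfies the triangle inequality. Segments traversed at unit speed give $V(x,y)\le C\|x-y\|$ on bounded sets. Hence $V$ is continuous and $V(\cdot,x^\star)=0$ on the closure of $\mathcal B(x^\star)$.
- Define the *filtered control* by $\dot n=-n+v$, $n(0)=0$. Then $x-n$ stays bounded independently of $v$. Since $\frac d{dt}\|n\|^2\le\frac12\|v\|^2$,
$$
\|n(t)\|^2\le S. \tag{4}
$$
In particular, $V(x^\star,\cdot)$ has bounded sublevel sets.
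- $V(x^\star,\cdot)$ is bounded away from zero outside any neighborhood of $x^\star$. Indeed, near $x^\star$ a small multiple of a quadratic Lyapunov function has derivative at most $\frac12\|v\|^2$ along (3).

Without control, $\mathrm E$ decreases strictly along nonconstant trajectories [2]. Moreover, $W\preceq\alpha_1I$ gives $\mathrm E(x)\ge\sum_i e(x_i)$, where $e(0)=0$ and $e'(z)=\psi'(z)(z-\alpha_1\psi(z))$, with equality exactly for constant $x$. So $\pm x_1$ are the only global minimizers.

The diffusion (1) is nondegenerate and dissipative, so it has a unique stationary law. We use the Freidlin–Wentzell estimates in their uniform form [12, Corollary 5.6.15]. Put $\theta=\sigma^2/N$, and let $S_x(\mathcal A)$ be the infimal action of paths in $\mathcal A\subset C([0,T];\mathbb R^N)$ starting at $x$. For compact $Q$, closed $\mathcal F$ and open $\mathcal G$,

$$
\limsup_{\theta\to0}\theta\log\sup_{x\in Q}\mathbb P_x(\mathcal F)\le-\inf_{x\in Q}S_x(\mathcal F),\qquad
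\liminf_{\theta\to0}\theta\log\inf_{x\in Q}\mathbb P_x(\mathcal G)\ge-\sup_{x\in Q}S_x(\mathcal G).
$$

The next lemma is a diffusion version of Ellison's radius–coradius comparison [13]. We prove it to avoid any finiteness assumption on the set of equilibria.

**Lemma 1 (Comparison of masses).** *Let $x^\star$ be exponentially stable and $y\notin\mathcal B(x^\star)$. Then*

$$
\limsup_{r\to0}\ \limsup_{\sigma\to0}\ \frac{\sigma^2}{N}\log\frac{\pi_\sigma(U_r(y))}{\pi_\sigma(U_r(x^\star))}\le V(y,x^\star)-R(x^\star).
$$

*Proof.* Fix $0<R'<R(x^\star)$ and $\eta>0$. The set $D=\{V(x^\star,\cdot)<R'\}$ is open, and its closure is a compact subset of $\mathcal B(x^\star)$. Put $U=U_r(x^\star)$ and $C=U_r(y)$. For small $r$ we have $U\subset D$, $C\cap D=\emptyset$, and $V(x^\star,\cdot)\le\eta$ on $\overline U$. Also, every point of $\overline C$ is joined to $x^\star$ by a path of action at most $V(y,x^\star)+\eta$ and of uniformly bounded duration.

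Choose $T$ larger than this duration and such that the time-$T$ flow maps $\overline D$ into $U_{r/2}(x^\star)$. Let $Y_k=X(kT)$. For some $\delta>0$, a fixed integer $k_0\ge R'/\delta$, and all small $\theta$, the uniform estimates give

$$
\begin{aligned}
\mathbb P_x(Y_1\in U)&\ge e^{-(V(y,x^\star)+2\eta)/\theta} &&(x\in C),\\
\mathbb P_x(Y_1\notin U)&\le e^{-\delta/\theta} &&(x\in D),\\
\mathbb P_x(X\text{ leaves }D\text{ by time }k_0T)&\le e^{-(R'-2\eta)/\theta} &&(x\in U).
\end{aligned}
$$

Let $\tau=\min\{k\ge1:Y_k\in U\}$. Starting in $U$, the event $Y_{\tau-1}\in C$ requires either leaving $D$ by time $k_0T$ or having $Y_1,\dots,Y_{k_0}\in D\setminus U$. Its probability is therefore at most $2e^{-(R'-2\eta)/\theta}$.

For the stationary chain, decomposing according to the previous visit to $U$ gives

$$
\mathbb P(Y_0\in C,\ Y_1\in U)=\mathbb P(Y_0\in U,\ Y_{\tau-1}\in C).
$$

Hence $\pi_\sigma(C)e^{-(V(y,x^\star)+2\eta)/\theta}\le2\pi_\sigma(U)e^{-(R'-2\eta)/\theta}$. Since $\eta$ and $R'$ were arbitrary, the claim follows. ∎

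**Corollary 1 (Selection criterion).** *Suppose that every equilibrium $y\ne\pm x_1$ satisfies $\min_\pm V(y,\pm x_1)<R(x_1)$. Then noise selects the dominant memory.*

*Proof.* A stationary solution is the sum of a uniformly bounded term and $\sigma$ times a stationary Ornstein–Uhlenbeck process. So $(\pi_\sigma)_{\sigma\le1}$ is tight, and its limits as $\sigma\to0$ have compact support. Every limit is invariant under the deterministic flow. Since the energy decreases strictly elsewhere, it is supported on the equilibria. Lemma 1 excludes every $y\neq\pm x_1$ from the support. The symmetry $x\mapsto-x$ gives equal weights to $\pm x_1$. ∎

## Selection Between Two Memories

**Theorem 1 (Two memories).** *If $P=2$ and $|\alpha_2|<\alpha_1$, then noise selects the dominant memory.*

*Proof.* Split the neurons into two equal halves according to the sign of $\xi^2$. Let $x_\pm$ be the restrictions of $x$, and let $m(z)$ be the average of $\psi(z)$ over a half. With $p=(\alpha_1+\alpha_2)/2>0$ and $q=(\alpha_1-\alpha_2)/2>0$, equation (3) reads

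$$
\dot x_\pm=-x_\pm+p\,m(x_\pm)+q\,m(x_\mp)+v_\pm .
$$

This system is cooperative, so solutions are monotone in the initial state and the control [14]. Comparison with solutions proportional to $\mathbf 1$ shows that every nonzero $x\ge0$ lies in $\mathcal B(x_1)$. In particular, $V(0,x_1)=0<R(x_1)$.

Any equilibrium $y\notin\{0,\pm x_1\}$ is constant on each half, with opposite signs. After exchanging the halves if necessary, $y_+>0>y_-$. Then $y_+<p\psi(y_+)$. Hence $p>1$ and $y_+<g$, where $g=p\psi(g)>0$.

Consider an isolated half, $\dot z=-z+p\,m(z)+v$, with action still normalized by $N$. Let $V_0$ be its infimal action from $g\mathbf 1$ to $\{z\le0\}$. By Corollary 1, it suffices to show that

$$
V(y,-x_1)<V_0\le R(x_1).
$$

*First inequality.* Take a nearly optimal control for $V_0$. We may assume $v\le0$, since replacing $v$ by $\min(v,0)$ lowers both the path and the action. Let $t_0$ be the first time that $\min_iz_i=y_+$. Since $g\mathbf 1$ is exponentially stable, the action spent before $t_0$ is at least some $\eta>0$ independent of $v$.

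Apply the rest of the control to the positive half of the full network, started at $y$. Monotonicity gives $x\le y$, so $m(x_-)<0$. Thus $x_+$ stays below the isolated path. The final state is nonpositive and nonzero, so it lies in $\mathcal B(-x_1)$. Therefore $V(y,-x_1)\le V_0-\eta$.

*Second inequality.* Take a control that steers $x_1$ out of its basin, extend it by zero, and replace it by $\min(v,0)$. The new path is never positive after the control ends, because the original path lies above it. Write

$$
x_\pm=pr_\pm+qr_\mp+n_\pm,\qquad \dot r_\pm=-r_\pm+m(x_\pm),\qquad r_\pm(0)=\psi(\gamma_1).
$$

Here $n\le0$ and $n(t)\to0$. For each small $\delta>0$, one of $r_\pm$ must reach $\delta$, since otherwise $x$ would eventually be positive. Suppose $r_+$ does so first, at time $T$. On $[0,T]$ we have $r_->0$, so

$$
\dot r_+\ge-r_++m(pr_++n_+).
$$

The isolated half, driven by $v_+$ from $g\mathbf 1$, follows $z=p\rho+n_+$. Here $\rho$ solves the corresponding equality, with $\rho(0)=\psi(g)\le r_+(0)$. Hence $\rho\le r_+$ and $z(T)\le p\delta$. An additional action $O(\delta)$ brings $z$ to $\{z\le0\}$. Letting $\delta\to0$ gives $V_0\le R(x_1)$. ∎

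## Reversal of the Saliency Order

**Theorem 2 (Reversal).** *For every $K\in(1,2)$ there is $c>0$ with the following property. For every $\epsilon\in(0,c)$ there are orthogonal memories and numbers*

$$
a_1=1>a_2=1/K>a_3\ge\dots\ge a_P>0
$$

*such that, for every activation $\psi$ as in Section 2.1 and all sufficiently large $\lambda$, the weights $\alpha_\mu=\lambda a_\mu$ make $x_1$ and $x_2$ exponentially stable, with*

$$
V(x_1,0)\le\epsilon\lambda^2,\qquad R(x_2)\ge c\lambda^2 .
$$

*Consequently,*

$$
\limsup_{r\to0}\ \limsup_{\sigma\to0}\ \frac{\sigma^2}{N}\log\frac{\pi_\sigma(U_r(x_1))}{\pi_\sigma(U_r(x_2))}\le-(c-\epsilon)\lambda^2 .
$$

*In particular, no weak limit of $\pi_\sigma$ gives mass to the global minimizers of the energy.*

In this section we divide the state by $\lambda$, which divides actions by $\lambda^2$. The controlled system becomes

$$
\dot x=-x+A\,\psi(\lambda x)+v,\qquad A=W/\lambda. \tag{5}
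$$

Following Filippov [15], we describe the limit $\lambda\to\infty$ with a set-valued sign. A *relaxed path* consists of a continuous, piecewise smooth $x(t)$ and a piecewise constant output $s(t)\in[-1,1]^N$, with $s_i=\operatorname{sign}x_i$ whenever $x_i\neq0$. Its action is $\frac12\int\|\dot x+x-As\|^2dt$.

We first build a matrix with a cheap relaxed path, then realize it with binary memories, and finally add the runner-up.

### The Relay

**Lemma 2 (Cheap erasure).** *Let $\frac12<b<1$ and $\epsilon>0$. There are a set $\Omega$, whose size is a power of two, and a symmetric operator $B\succeq0$ on $\mathbb R^\Omega$ with $B\mathbf 1=0$ and $\|B\|<b$, such that $A=\Pi+B$ has a relaxed path from $\mathbf 1$ to $0$ of action less than $\epsilon$.*

*Proof.* Fix $w\in(\frac12,b)$ and put

$$
\chi=\frac{2w-1}{w},\qquad L=\frac{2}{2w-1},\qquad\text{so that } wL\chi=2 .
$$

Let $m<\kappa$ be negative powers of two. Partition $\Omega$ into a seed $G_0$ of mass $\kappa$ and groups $G_1,\dots,G_M$ of mass $m$. If $|\Omega|$ is a large power of two, the rows of a Hadamard matrix provide orthogonal, mean-zero sign patterns $e_1,\dots,e_{M-1}$ on $G_0$. Extend them by zero.

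*The operator.* Let $s_j$ be the average of $s$ on $G_j$. Let $P_0$ be the orthogonal projection given by $P_0s=s_j-\bar s$ on $G_j$, for $0\le j\le M$. Define

$$
Ds=\sum_{j=1}^{M-1}\frac{\langle e_j,s\rangle}{\kappa}\big(\mathbf 1_{G_j}-\mathbf 1_{G_{j+1}}\big),\qquad T=P_0+LD,\qquad B=wT^*T .
$$

Then $B\succeq0$, $B\mathbf 1=0$, and

$$
D^*f=\frac m\kappa\sum_{j=1}^{M-1}(f_j-f_{j+1})e_j,\qquad
\|D^*f\|^2=\frac{m^2}\kappa\sum_{j=1}^{M-1}(f_j-f_{j+1})^2 . \tag{6}
$$

In particular, $\|D\|^2\le4m/\kappa$, so $\|B\|<b$ once $m/\kappa$ is small. Since $P_0T=T$ and $D^*\mathbf 1=0$,

$$
As=H+LD^*H,\qquad\text{where } H=\bar s\,\mathbf 1+wTs. \tag{7}
$$

On $G_j$ we have $H=(1-w)\bar s+ws_j+wL\,Ds$.

*Creating the seed.* Keep $s=\mathbf 1$ and lower $x$ on $G_0$ linearly from $1$ to $0$ in unit time. The other coordinates stay at $1$. The action is $\frac\kappa2\int_0^1(1+t)^2dt=\frac76\kappa$.

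*Stage $j$, for $1\le j\le M-1$.* Suppose that $x=0$ on $Z=G_0\cup\dots\cup G_{j-1}$, and that $x$ is constant on each later group with value in $(0,3]$. Let $f$ be the mass of $Z$, and set

$$
\rho=\frac{(1-w)(1-f)}{w+(1-w)f},\qquad s=\mathbf 1_{\Omega\setminus Z}-\rho\,\mathbf 1_Z-\chi e_j .
$$

This output is allowed, because $0\le\rho\le(1-w)/w=1-\chi$. The choice of $\rho$ gives $(1-w)\bar s=w\rho$. With $h=w(1+\rho)\in(0,1]$, we obtain

$$
H=\begin{cases}0&\text{on }Z,\\ h-2&\text{on }G_j,\\ h+2&\text{on }G_{j+1},\\ h&\text{on all later groups.}\end{cases}
$$

Use the control $v=-LD^*H$. By (7), the dynamics is $\dot x=-x+H$. The set $Z$ stays at zero, and the groups after $G_j$ stay in $(0,3]$. On $G_j$ we have $\dot x\le-x-1$, so this group reaches zero within time $\log4$. At that moment the next stage begins.

At most three differences of $H$ in (6) are nonzero, and their sizes are at most $2$, $4$ and $2$. Hence $\|v\|^2\le24L^2m^2/\kappa$. There are fewer than $1/m$ stages, so their total action is at most $17L^2m/\kappa$.

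*The last group.* Now $x\ge0$ and $\|x\|\le3\sqrt m$. Move straight to zero at unit speed with $s=\mathbf 1$. The control has norm at most $5$, so the action is at most $38\sqrt m$.

The whole path has action at most

$$
\tfrac76\kappa+17L^2m/\kappa+38\sqrt m .
$$

Choose first $\kappa$ and then $m$ small. ∎

### Realization by Binary Memories

**Lemma 3 (Binary realization).** *Let $\frac12<b<1$ and $\epsilon>0$. On some finite set $\Omega'$ there are orthogonal, mean-zero sign vectors $\zeta^\mu$ and weights $a_\mu\in(0,b)$ such that $\Pi+\sum_\mu a_\mu\zeta^\mu\langle\zeta^\mu,\cdot\rangle$ has a relaxed path from $\mathbf 1$ to $0$ of action less than $\epsilon$.*

*Proof.* Write the operator of Lemma 2 as $B=\sum_{l=1}^{d}b_lf_l\langle f_l,\cdot\rangle$, where $(f_l)$ is an orthonormal basis of $\mathbf 1^\perp$. Such bases with rational entries are dense. Indeed, the nonconstant rows of a Hadamard matrix give one, and rational orthogonal matrices are dense by the Cayley transform. The action of a fixed relaxed path is continuous in $B$, so we may assume that the $f_l$ are rational.

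Choose an even integer $q\ge\max_{l,\omega}|f_l(\omega)|$ such that every $qf_l(\omega)$ is an even integer, and put $J=q^2$. For each $(l,\omega)$ choose a list $z^{l,\omega}\in\{-1,1\}^J$ with sum $qf_l(\omega)$. With $\mathfrak S_J$ the symmetric group, define

$$
\Omega'=\Omega\times\mathfrak S_J^{\,d},\qquad \zeta^{l,k}(\omega,\tau_1,\dots,\tau_d)=z^{l,\omega}_{\tau_l(k)}\quad(1\le k\le J).
$$

Then

$$
\sum_k\zeta^{l,k}=qf_l,\qquad \mathbb E[\zeta^{l,k}\mid\omega]=f_l(\omega)/q . \tag{8}
$$

So each $\zeta^{l,k}$ has mean zero. For $l\neq l'$, conditional independence gives $\langle\zeta^{l,k},\zeta^{l',k'}\rangle=\langle f_l,f_{l'}\rangle/J=0$. For fixed $l$, the products $\langle\zeta^{l,k},\zeta^{l,k'}\rangle$ with $k\ne k'$ have a common value $t$. Taking squared norms in (8) gives $J+J(J-1)t=J$, so $t=0$.

Give $\zeta^{l,k}$ the weight $b_l$, omitting it if $b_l=0$. If $s$ depends only on $\omega$, then (8) yields

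$$
\sum_k\zeta^{l,k}\langle\zeta^{l,k},s\rangle=f_l\langle f_l,s\rangle .
$$

Thus the new operator agrees with $\Pi+B$ on functions of $\omega$, and the path lifts with the same action. ∎

### A Protected Runner-Up

Replace every site $\omega\in\Omega'$ by two twin neurons $(\omega,+)$ and $(\omega,-)$. Store $\xi^1=\mathbf 1$ with weight $1$ and $\xi^2(\omega,\pm)=\pm1$ with weight $a_2$. Store also each $\zeta^\mu$, copied to both twins, with weight $a_\mu$. These memories are orthogonal, and

$$
A=\Pi+a_2\,\xi^2\langle\xi^2,\cdot\rangle+\widehat B,\qquad\|\widehat B\|\le b. \tag{9}
$$

The operator $\widehat B$ depends only on twin averages. Its range consists of mean-zero functions that agree on twins.

**Lemma 4 (Barrier of the runner-up).** *Let $b<a_2<1$. There is $c>0$, depending only on $b$ and $a_2$, such that in every network (9), for all sufficiently large $\lambda$, the equilibrium $x_2$ of (5) is exponentially stable and $R(x_2)\ge c$.*

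*Proof.* In the scaled variables $x_2=\gamma\xi^2$, with $\gamma\to a_2$ as $\lambda\to\infty$. Boundedness and concavity give $z\psi'(z)\to0$ as $z\to\infty$. So the Jacobian at $x_2$ tends to $-I$, which proves stability.

For a controlled path from $x_2$, put $s=\psi(\lambda x)$ and write

$$
x=x_2+p\,\mathbf 1+q\,\xi^2+Y+n ,
$$

where $n$ is the filtered control, $p,q,Y$ start at zero, and

$$
\dot p=-p+\bar s,\qquad \dot q=-q+a_2\big(\langle s,\xi^2\rangle-\psi(\lambda\gamma)\big),\qquad \dot Y=-Y+\widehat Bs .
$$

Fix $\eta>0$ with $\ell:=a_2-5\eta>b$, and take $\lambda$ so large that $\gamma>a_2-\eta$. Call $\omega$ *bad* if $x(\omega,+)<\eta$ or $x(\omega,-)>-\eta$, and let $f$ be the fraction of bad sites. At every other site, $s=\xi^2+o(1)$ uniformly as $\lambda\to\infty$. The twin average of $s$ is at most $1$ in absolute value everywhere. Therefore

$$
|\bar s|\le f+o(1),\qquad|\langle s,\xi^2\rangle-\psi(\lambda\gamma)|\le2f+o(1),\qquad\|\widehat Bs\|\le b\sqrt f+o(1). \tag{10}
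$$

If $|p|,|q|\le\eta$, then a bad site has either $|Y(\omega)|>\ell$ or $|n|>\eta$ on one of its twins. Hence

$$
f\le\|Y\|^2/\ell^2+2\|n\|^2/\eta^2 . \tag{11}
$$

Since $b<\ell$, we can choose $r>0$ and then $c>0$ so that $f_0=r^2/\ell^2+2c/\eta^2$ satisfies

$$
2f_0<\eta,\qquad b\sqrt{f_0}<r .
$$

Take a control of action at most $c$ and extend it by zero. By (4), $\|n\|^2\le c$ at all times. For large $\lambda$, (10) and (11) show that the box $|p|,|q|\le\eta$, $\|Y\|\le r$ is never left, because the velocity points inward on each face.

Every limit point $x$ of this path is therefore an equilibrium in the box, with $n=0$ and $Y=\widehat Bs$. There, (10) and (11) give $\ell\sqrt f\le b\sqrt f+o(1)$, so $f=o(1)$. The network is fixed and finite, so $f=0$ for large $\lambda$. Then $\xi^2_ix_i\ge\eta$ for all $i$. Subtracting the equilibrium equations for $x$ and $x_2$, and using $\|A\|=1$, gives

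$$
\|x-x_2\|\le\lambda\psi'(\lambda\eta)\,\|x-x_2\| .
$$

For large $\lambda$ this forces $x=x_2$. Thus no path of action at most $c$ leaves the basin. ∎

*Proof of Theorem 2.* Since $K<2$, we can fix $b$ with $\frac12<b<a_2=1/K$. Take $c$ from Lemma 4. Given $\epsilon$, form the network (9) from Lemma 3. The relaxed path $(x,s)$, copied to both twins, keeps its action because $\langle s,\xi^2\rangle=0$.

It remains to pass to finite $\lambda$. Since $\psi$ maps $\mathbb R$ onto $(-1,1)$, there is a smooth $\vartheta(t)$ with $\psi(\vartheta)$ arbitrarily close to $s$ in $L^2$. Put $x^\lambda=x+\vartheta/\lambda$. Then $\psi(\lambda x^\lambda_i)$ tends to $s_i$ where $x_i\ne0$, and equals $\psi(\vartheta_i)$ where $x_i=0$. By dominated convergence, for a suitable $\vartheta$ the action of $x^\lambda$ in (5) tends to a value below $\epsilon$.

The endpoints of $x^\lambda$ are within $o(1)$ of the scaled $x_1$ and of $0$. Joining them costs $o(1)$, since the drift is locally bounded uniformly in $\lambda$. Undoing the scaling gives $V(x_1,0)\le\epsilon\lambda^2$ and $R(x_2)\ge c\lambda^2$.

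Finally, $V(0,x_2)=0$, because the open ray through $\xi^2$ lies in $\mathcal B(x_2)$. So $V(x_1,x_2)\le\epsilon\lambda^2$, and Lemma 1 with $x^\star=x_2$ and $y=x_1$ completes the proof. ∎

## Barrier and Margin for the Dominant Memory

Assume now that $|\alpha_\mu|\le\alpha_1/K$ for $\mu\ge2$, and put $\beta=1/K$. Divide the state by $\gamma_1$, which divides actions by $\gamma_1^2$. Equation (3) becomes

$$
\dot x=-x+(\Pi+B)\phi(x)+v,\qquad\phi(z)=\frac{\psi(\gamma_1z)}{\psi(\gamma_1)},
$$

where $B$ is symmetric, $B\mathbf 1=0$ and $\|B\|\le\beta$. The dominant memory is now $\mathbf 1$, and $\phi(1)=1$. The quantity (2) becomes

$$
j=\Delta/\gamma_1^2=2\int_0^1(\phi(z)-z)\,dz\in(0,1).
$$

**Lemma 5 (Two activation inequalities).** *For every real $y$ and every vector $x$,*

$$
|1-\phi(1-y)|\le(1-j)|y|+2j\min(|y|,y^2), \tag{12}
$$

$$
\|\phi(x)_\perp\|\le\phi(\|x_\perp\|). \tag{13}
$$

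*Proof.* Let $\phi_\tau(z)=\max(-\tau,\min(z,\tau))/\min(1,\tau)$ for $\tau>0$. Then $\phi$ is the average of the $\phi_\tau$ under the probability measure $-\phi''(\tau)\min(1,\tau)\,d\tau$. The value of $j$ for $\phi_\tau$ is $\max(1-\tau,0)$. The left side of (12) is convex in $\phi$ and the right side is affine, so it suffices to treat $\phi_\tau$.

For $\tau\ge1$, the function $\phi_\tau$ is $1$-Lipschitz and (12) follows. For $\tau<1$, the left side $d$ is zero for $y\le1-\tau$ and constant for $y\ge1+\tau$. In between,

$$
d-\tau y=(1-\tau)\Big(y+\frac{y-1}\tau\Big).
$$

The last factor is at most $2y-1\le y^2$ if $y\le1$, and at most $y+1\le2y$ if $1\le y\le1+\tau$. This proves (12).

For (13), let $g=\|x_\perp\|$ and $k=\phi'(g)$. Write $\phi$ as the sum of two odd functions with derivatives $\max(\phi'-k,0)$ and $\min(\phi',k)$. The first is bounded by $\phi(g)-kg$, and the second is $k$-Lipschitz. Applied to $x$, they have standard deviations at most $\phi(g)-kg$ and $kg$. Adding the two bounds proves (13). ∎

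**Theorem 3 (Barrier above a factor two).** *If $K>2$ and $|\alpha_\mu|\le\alpha_1/K$ for all $\mu\ge2$, then*

$$
c_K\Delta\le R(x_1)\le V(x_1,0)\le\Delta,\qquad c_K=\frac{(K-2)^2(K+4)}{12K(K^2-1)} .
$$

*Proof.* The origin lies outside the basin. Running the flow on the segment from $0$ to $x_1$ backward in time gives $V(x_1,0)\le\Delta$.

For the lower bound, work in the scaled variables. Put $y=\mathbf 1-x$, $r=\|y\|$ and $d=\mathbf 1-\phi(x)$. We have

$$
\|(\Pi+B)d\|\le\mathcal N(d):=\Big(\beta^2\|d\|^2+(1-\beta^2)\big(\overline{|d|}\big)^2\Big)^{1/2}.
$$

The function $\mathcal N$ is a norm and is monotone in $|d|$. Also,

$$
\mathcal N(y)\le r,\qquad \mathcal N\big(\min(|y|,y^2)\big)\le r\,\omega(r),\qquad \omega(r):=\sqrt{\beta^2+(1-\beta^2)r^2}.
$$

Since $\dot y=-y+(\Pi+B)d-v$, inequality (12) gives

$$
\dot r\le-k(r)+\|v\|,\qquad k(r)=jr\big(1-2\omega(r)\big).
$$

Let $r_0>0$ solve $\omega(r_0)=\frac12$. Since $k>0$ on $(0,r_0)$, the ball $r<r_0$ lies in the basin. Inside this ball,

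$$
2k\dot r\le2k(\|v\|-k)\le\tfrac12\|v\|^2 .
$$

So every path from $\mathbf 1$ that leaves the basin has action at least

$$
\int_0^{r_0}2k(r)\,dr=\frac{j}{1-\beta^2}\int_\beta^{1/2}2\omega(1-2\omega)\,d\omega=\frac{(1-2\beta)^2(1+4\beta)}{12(1-\beta^2)}\,j=c_K\,j .
$$

Multiplying by $\gamma_1^2$ proves the claim. ∎

In Theorem 2 we have $\Delta/\lambda^2\to1$. Hence no bound of the form $V(x_1,0)\ge c\Delta$, with $c>0$ depending only on $K$, holds for any $K<2$.

**Theorem 4 (Universal margin).** *If $|\alpha_\mu|\le\alpha_1/5$ for all $\mu\ge2$, then noise selects the dominant memory.*

*Proof.* We verify Corollary 1 in the scaled variables, with $\beta=\frac15$. The equilibria proportional to $\mathbf 1$ are $0$ and $\pm\mathbf 1$, and $V(0,\mathbf 1)=0$.

Let $y$ be any other equilibrium, and put $g=\|y_\perp\|>0$. Since $y_\perp=B\phi(y)$, inequality (13) gives $5g\le\phi(g)$. The ratio $\phi(z)/z$ is strictly decreasing and equals $1$ at $z=1$. So there is $G\in[g,1)$ with $\phi(G)=5G$, and necessarily $G\le\frac15$.

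The function $\phi(z)-z$ is concave on $[0,1]$ and vanishes at both ends. Its integral is at least half its value at $G$, so $j\ge4G\ge20G^2$. Since $c_5=\frac9{160}$, Theorem 3 gives

$$
R(\mathbf 1)\ge\tfrac98G^2. \tag{14}
$$

We now steer $y$ to the line $\mathbb R\mathbf 1$. Let $e=y_\perp/g$ and $x=a\mathbf 1+\rho e$, where

$$
\dot a=-a+\overline{\phi(x)},\qquad\dot\rho=-\max(\rho,G-\rho),\qquad(a,\rho)(0)=(\bar y,g).
$$

Stop when $\rho=0$, which happens in finite time. The required control is $v=(\dot\rho+\rho)e-B\phi(x)$, and (13) gives $\|B\phi(x)\|\le\phi(\rho)/5\le G$. Hence $\|v\|\le G$ while $\rho\ge G/2$, and $\|v\|\le2(G-\rho)$ afterward. The action is at most

$$
\int_{G/2}^{G}\frac{G^2}{2\rho}\,d\rho+\int_0^{G/2}2(G-\rho)\,d\rho=\Big(\frac{\log2}2+\frac34\Big)G^2<1.1\,G^2 .
$$

Every point of $\mathbb R\mathbf 1$ lies in the closure of the basin of $\mathbf 1$ or of $-\mathbf 1$. By (14),

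$$
\min_\pm V(y,\pm\mathbf 1)<1.1\,G^2<R(\mathbf 1),
$$

and Corollary 1 applies. ∎
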